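\documentclass[11pt,letterpaper]{article}

\usepackage{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\GFT}{\mathsf{GFT}}
\newcommand{\FB}{\mathsf{FB}}
\newcommand{\SP}{\mathsf{SProfit}}
\newcommand{\BP}{\mathsf{BProfit}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]

\allowdisplaybreaks

\title{Final Offers and Approximation to First-Best Gains-from-Trade\\ in Sequential Bargaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In bilateral trade with independent types, one take-it-or-leave-it offer by a random trader obtains a constant fraction of the first-best gains-from-trade. We ask what happens when a rejected offer may be followed by others. Types and prices lie in $[0,1]$, and chance alone decides who proposes and when bargaining breaks off. We determine, up to a factor $e/2$, the worst-case ratio of every \emph{contested} protocol: one in which an offer that may or may not be the last always leaves the other trader some chance of making the last offer. Let $\kappa$ be the smaller of the two traders' probabilities of being scheduled to make an offer \emph{known} to be final. Every equilibrium obtains a $2\kappa/e$ fraction of the first best, and on suitable instances no equilibrium obtains more than $\kappa+o(1)$, even with a mediator. Our equilibrium notion is weak and includes all perfect Bayesian equilibria.

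In particular, for every fixed discount factor $\delta\in(0,1)$, even the best equilibrium of Rubinstein's alternating-offer game guarantees no constant fraction of the first best. With $n$ buyer values, its ratio can be at most $n^{-\delta/(1+\delta)+o(1)}$. For our equilibrium notion, a seller of cost zero and values at most $\delta$, this exponent becomes optimal as $\delta\to1$.
\end{abstract}

\section{Introduction}

The random-offerer mechanism is approximately efficient for all independent distributions, and this is the main worst-case evidence that simple bargaining works well under private information. The mechanism ends at the first refusal, whereas real negotiations usually go on. This paper determines how much of the guarantee survives when they do.

\subsection{Model}
A seller (she) can supply one item to a buyer (he). Her cost $c\sim G$ and his value $v\sim F$ are private, independent, and lie in $[0,1]$. A trade at price $p$ gives them utilities $p-c$ and $v-p$. We compare
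$$\GFT:=\E\big[(v-c)\cdot\mathbf{1}\{\text{trade}\}\big]\qquad\text{with}\qquad\FB:=\E\big[\max\{v-c,0\}\big].$$

\begin{definition}
A \emph{protocol} consists of a countable rooted forest, whose nodes are called \emph{rounds}, and a random \emph{path} that starts at a root and is finite with probability one. Each round is labelled with its proposer. We write $w(h)>0$ for the probability that round $h$ lies on the path, and $\delta_h$ for the conditional probability that the path continues beyond $h$.
\end{definition}

The path is independent of the types, is unaffected by the traders' actions, and is revealed one round at a time. In each round the proposer passes or names a price in $[0,1]$, which the other trader accepts or rejects. Acceptance ends the game with a trade. If the path ends first, there is no trade. The traders have no other way to end the game. Discounting by a common factor $\delta$ gives the same payoffs as ending the path with probability $1-\delta$ after each round, so the model covers discounted gains-from-trade as well. These are the main examples:
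\begin{itemize}
\item The random-offerer mechanism. There is one round, and a fair coin picks the proposer.
\item Alternating offers \citep{Rub82}. The traders take turns, and $\delta_h=\delta\in(0,1)$ in every round. Either trader may start.
\item The repeated random offerer. A fresh fair coin picks each proposer, and $\delta_h=\delta\in(0,1)$ in every round.
\end{itemize}

Before any move, the traders may exchange costless, non-binding messages, either directly or through a mediator who can randomize and keep secrets. The mediator has no information of its own about the types or the future of the path. Our results hold for every such arrangement, including the one with no messages.

A buyer who rejects an offer in round $h$ can expect at most $\delta_hv$ afterwards, and a seller at most $\delta_h(1-c)$. We impose only the following consequence of sequential rationality.

\begin{definition}\label{def:eq}
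A strategy of the buyer is \emph{responsive} if, in every round $h$ and after every history, he accepts any price $p$ with $v-p>\delta_hv$. A strategy of the seller is responsive if she accepts any price $p$ with $p-c>\delta_h(1-c)$. An \emph{equilibrium} is a Bayes--Nash equilibrium, possibly mixed, in which both strategies are responsive.
\end{definition}

Every perfect Bayesian equilibrium is an equilibrium in this sense, whatever its off-path beliefs. Hence our bounds on all equilibria apply to perfect Bayesian equilibria and all their refinements.

\begin{definition}
A round $h$ is \emph{final} if $\delta_h=0$. Let $\kappa_B$ (respectively $\kappa_S$) be the probability that the path contains a final round in which the buyer (respectively the seller) proposes. A protocol is \emph{contested} if every round $h$ with $0<\delta_h<1$ has a descendant $h'$ with $\delta_{h'}<1$ in which the other trader proposes.
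\end{definition}

All three examples are contested, and they remain so if a deadline is added. A final round is one that is known to be the last while it is being played. Under alternating offers some round turns out to be the last, but no round is final.

\begin{remark}\label{rem:sym}
The substitution $(v,c,p)\mapsto(1-c,1-v,1-p)$ exchanges the two traders. It preserves $\GFT$, $\FB$, equilibria and the property of being contested, and it swaps $\kappa_B$ with $\kappa_S$.
\end{remark}

\subsection{Our Results}
We address two problems.
\begin{problem}\label{prob:which}
Which protocols guarantee a constant fraction of $\FB$? Does it help if the traders can coordinate on the best equilibrium?
\end{problem}
\begin{problem}\label{prob:rate}
If the standard infinite-horizon protocols have no constant guarantee, how quickly does their ratio fall with the number of types?
\end{problem}

Much is known about a single round. Full efficiency is impossible in general \citep{MS83}, but \citet{DMSW22} proved that the random offerer obtains $\FB/8.23$. The denominator was lowered to $3.15$ by \citet{Fei22}, to $\pi$ by \citet{Jo26}, and to $e$ by \citet{BWZ26}. On the other side, \citet{SC26} give instances with ratio below $0.437$. The optimal incentive compatible, individually rational and budget balanced mechanism has worst-case ratio exactly $1/2$ \citep{LQRW26}. In all these results the outcome of the mechanism cannot be reopened.

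In Section~\ref{sec:main} we answer Problem~\ref{prob:which} for all contested protocols.

\begin{theorem}\label{thm:main}
Fix a contested protocol, and let $\kappa=\min\{\kappa_B,\kappa_S\}$ and $\kappa'=\max\{\kappa_B,\kappa_S\}$.
\begin{enumerate}
\item[(i)] For all $F$ and $G$, every equilibrium satisfies
$$\GFT\geq\max\Big\{\frac2e,\ 1-e^{-\kappa'/\kappa}\Big\}\cdot\kappa\cdot\FB,$$
where the right side is read as $0$ if $\kappa=0$.
\item[(ii)] For every $\eta>0$ there are finitely supported $F$ and $G$, with $\FB>0$, for which equilibria exist and all of them satisfy $\GFT\leq(\kappa+\eta)\cdot\FB$.
\item[(iii)] Over finitely supported instances with a deterministic cost, the worst-case ratio $\GFT/\FB$ is exactly $\kappa_B$, both for the best and for the worst equilibrium.
\end{enumerate}
\end{theorem}

Part (i) follows quickly from profit inequalities of \citet{Fei22} and \citet{BWZ26}. The main contribution is the converse (ii). It shows that, in the worst case, all the non-final rounds, the choice of equilibrium and the mediator together improve on (i) by a factor of at most $e/2$. By Fei's asymmetric inequality, this factor tends to $1$ as $\kappa'/\kappa$ grows. The theorem gives the following ratios.

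\begin{center}
\begin{tabular}{lcc}
\hline
Protocol ($0<\delta<1$) & $\kappa$ & Worst-case ratio\\
\hline
Random offerer & $1/2$ & in $[1/e,\,1/2]$\\
Alternating offers & $0$ & $0$\\
Repeated random offerer & $0$ & $0$\\
\quad with a deadline at round $T$ & $\delta^{T-1}/2$ & in $[\delta^{T-1}/e,\,\delta^{T-1}/2]$\\
\quad with the last round announced as it begins & $1/2$ & in $[1/e,\,1/2]$\\
\hline
\end{tabular}
\end{center}

Thus the guarantee of the random offerer is discontinuous at $\delta=0$. It vanishes if every rejection is followed by another round with any fixed positive probability below one. The last line has the same distribution of lengths and proposers as the third, so a warning of breakdown is enough to restore a constant in every equilibrium.

For the two protocols with ratio $0$, the hard instances have $c=0$. There the Myerson--Satterthwaite obstruction is absent, since a posted price of zero is fully efficient. Also, gains-from-trade equal welfare, so these protocols guarantee no constant fraction of the optimal welfare either.

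In Section~\ref{sec:rate} we show that the loss is polynomial in the number of types. The exponent $s$ below is the responder's share of the surplus under complete information.

\begin{theorem}\label{thm:rate}
Fix $\delta\in(0,1)$, and let $\mathcal I_n$ be the set of instances with $c=0$ and $n$ buyer values, all in $(0,\delta]$.
\begin{enumerate}
\item[(i)] Let $s=\delta/(1+\delta)$ for alternating offers and $s=\delta/2$ for the repeated random offerer. For every $\theta<s$ and all large $n$, some instance in $\mathcal I_n$ has $\GFT\leq O(n^{-\theta})\cdot\FB$ in every equilibrium.
\item[(ii)] Under alternating offers, every instance in $\mathcal I_n$ has an equilibrium, in the sense of Definition~\ref{def:eq}, with $\GFT\geq\Omega(n^{-s'})\cdot\FB$, where
$$s'=\frac{\ln(1/\delta^{2})}{\ln(1/\delta^{2})+\ln(1+\delta-\delta^{3})}.$$
\end{enumerate}
The implied constants depend only on $\delta$ and $\theta$.
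\end{theorem}

For alternating offers, both $s$ and $s'$ tend to $1/2$ as $\delta\to1$. We do not claim that the equilibrium in (ii) is perfect Bayesian, so the exponent for perfect Bayesian equilibria could be larger.

\subsection{More Related Work}
\citet{ACD02} survey bargaining under incomplete information. Much of that literature fixes the distributions and lets $\delta\to1$. When the cost is known, the Coase conjecture says that stationary equilibria become efficient in this limit \citep{FLT85,GSW86,GS88}. When both types are private and one trader makes all the offers, stationary equilibria can lose almost all trade \citep{AD92}, while under hazard rate conditions other equilibria approach certain ex ante efficient mechanisms \citep{AD93}. We fix the protocol, take the worst case over distributions, and bound all equilibria at once.Two standard tools from this literature appear below. One is that an impatient buyer must accept a low enough price, so the seller can skim high values first. The other is that a trader can wait for a deadline and then act as a monopolist; see \citet{FS13} for deadlines with private information. \citet{GHM14} study the right to veto an agreed price when values are interdependent, and express it through inequalities on tails of the type distribution. Our Lemma~\ref{lem:counter} is a tail inequality in the same spirit, in which the veto is followed by counteroffers.

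\citet{MPW22} study communication before a single take-it-or-leave-it offer. \citet{Lar21} finds that alternating-offer bargaining over used cars falls well short of the second best.

\section{Bounding the Approximation Ratio}\label{sec:main}
In this section we prove Theorem~\ref{thm:main}. The idea of the upper bound is the following. We build a distribution in which low values carry most of the first best, while high prices earn the most revenue. A low price attracts high values too, which tempts the seller to refuse it and make a counteroffer. She resists only if the trade probability drops enough between high and low values. The same temptation recurs at every scale, and the drops accumulate.

\subsection{Notational Preparations}
Let
$$\SP:=\E_{c}\Big[\sup_{p\in[0,1]}(p-c)\Pr_v[v>p]\Big],\qquad\BP:=\E_{v}\Big[\sup_{p\in[0,1]}(v-p)\Pr_c[c<p]\Big]$$
be the proposers' optimal profits from a take-it-or-leave-it offer. Weak inequalities inside the probabilities give the same suprema. We use two known results.

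\begin{proposition}\label{prop:known}
For independent $v$ and $c$ in $[0,1]$ and every $z>0$,
\begin{align}
(1-e^{-z})\cdot\FB&\leq\BP+z\cdot\SP,\label{eq:fei}\\
(2/e)\cdot\FB&\leq\BP+\SP.\label{eq:bwz}
\end{align}
\end{proposition}

Inequality \eqref{eq:fei} is from the proof of the main theorem of \citet{Fei22}, with his parameter set to $e^{-z}$; see also \citet{HW25}. Inequality \eqref{eq:bwz} is inequality (1) of \citet{BWZ26} for one buyer and one seller.

Next we check that the upper bounds are not vacuous.

\begin{proposition}\label{prop:exist}
If $F$ and $G$ are finitely supported, every protocol has an equilibrium.
\end{proposition}
\begin{proof}
Let the traders ignore all messages, and consider the following restricted game. In round $h$ the seller may only pass or offer one of the prices $(1-\delta_h)v$, with $v$ in the support of $F$. A buyer of value $v$ must accept any price at most $(1-\delta_h)v$. The buyer's offers and the seller's responses are restricted symmetrically. Pure strategies form countable products of finite sets, which are compact metric spaces. Payoffs are continuous because the path is almost surely finite. So the restricted game has a mixed Nash equilibrium \citep{Gli52}.

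Extend it to all prices. The buyer treats any other offer as the least allowed offer above it, or as a pass if there is none, and the seller rounds symmetrically. The extended strategies are responsive. Any deviation is weakly improved by rounding one's own offers in the same way, since the opponent's behavior is unchanged. It is weakly improved again by accepting whenever the restricted game requires it. The result is a strategy of the restricted game, so no deviation is profitable.
\end{proof}

The next definition records what the seller can extract by refusing to go along with an equilibrium.

\begin{definition}
Let $\alpha=(\alpha_0,\dots,\alpha_{M-1})\in(0,1]^M$. A round $h$ has \emph{leverage} $\alpha$ if, for all values $u_0>\dots>u_{M-1}>0$, the seller has a plan with the following property. Whatever the history, if she follows the plan from her move in round $h$ onwards, then for each $l$ a responsive buyer of value $u_l$ pays at least $\alpha_lu_l$ in conditional expectation.
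\end{definition}

Finally, the hard instances are tilted equal-revenue distributions.

\begin{definition}
Let $\lambda\in(0,1)$, let $L,M,N$ be positive integers, and put $n=LM+N$ and $\rho=\lambda^L/n^2$. Split the indices $1,\dots,n$ into consecutive blocks $0,\dots,L$, where block $L$ has $N$ indices and every other block has $M$. Put $a_i=\lambda^b$ for $i$ in block $b$. In the \emph{staircase instance} with parameters $(\lambda,L,M,N)$, the cost is $0$, and the value is $v_i=\rho^i$ with probability $f_i=a_i/(Zv_i)$, where $Z$ normalizes the total to one.
\end{definition}

\subsection{Proof of Main Theorem}
For the lower bound, each trader only needs to wait.

\begin{lemma}\label{lem:wait}
In every equilibrium of every protocol, $\GFT\geq\kappa_S\cdot\SP+\kappa_B\cdot\BP$.
\end{lemma}
\begin{proof}
A seller of cost $c$ can reject every offer and always pass, except that she offers a price $p\geq c$ in any final round of hers. Such a round occurs with probability $\kappa_S$, independently of $v$, and a responsive buyer then accepts if $v>p$. Optimizing over $p$ and averaging over $c$, her equilibrium utility is at least $\kappa_S\cdot\SP$. By symmetry the buyer's is at least $\kappa_B\cdot\BP$. The two utilities add up to $\GFT$.
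\end{proof}

For the upper bound, fix an instance with $c=0$ and values $v_1>\dots>v_n>0$ of probabilities $f_1,\dots,f_n$. Given an equilibrium, let $x_j$ be the probability that type $j$ trades, and let $t_j$ be his expected payment. Put $x_{n+1}=0$. Each type can imitate any other, and can also refuse to trade. Therefore
\begin{equation}\label{eq:ic}
x_1\geq\dots\geq x_n,\qquad t_n\leq v_nx_n,\qquad t_j\leq v_j(x_j-x_{j+1})+v_{j+1}\quad(j<n).
\end{equation}
The last inequality combines $v_jx_j-t_j\geq v_jx_{j+1}-t_{j+1}$ with $t_{j+1}\leq v_{j+1}$.

The next lemma is the only place where we use the seller's incentives. It bounds from below the revenue collected from each lower tail of types.

\begin{lemma}\label{lem:counter}
Suppose that, with probability at least $1-q$, every round on the path has leverage $\alpha$. Then in every equilibrium, for every $i\leq n-M+1$,
$$\sum_{j\geq i}f_jt_j+v_i\sum_{j<i}f_j\ \geq\ \sum_{l=0}^{M-1}\alpha_l\,f_{i+l}\,v_{i+l}\,(x_{i+l}-q).$$
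\end{lemma}
\begin{proof}
Define the \emph{trigger} as the first moment at which, in a round with leverage $\alpha$, the seller's strategy tells her to offer or to accept a price at most $v_i$. Let $E$ be the event that the trigger occurs. Consider the deviation in which she follows her strategy, including its messages, until the trigger, and then switches to the plan for the values $v_i,\dots,v_{i+M-1}$. Outside $E$ the outcome is unchanged. We bound each type's payment under this deviation, with all probabilities conditioned on his type.

\emph{Types $j<i$.} Split $E$ into the event $E_1$ that the trigger is an acceptance and the event $E_2$ that it is an offer. On $E_1$ the equilibrium payment is at most $v_i$. The buyer observes when $E_2$ occurs, and he could accept that offer. This would affect only outcomes in $E_2$ and would earn him at least $(v_j-v_i)\Pr[E_2]$ there. In equilibrium he earns at most $v_j\Pr[E_2]-\E[\text{payment}\cdot\mathbf 1_{E_2}]$ there. Hence $\E[\text{payment}\cdot\mathbf 1_{E_2}]\leq v_i\Pr[E_2]$. So at most $v_i$ of his expected equilibrium payment is made on $E$. Prices are nonnegative, so under the deviation he pays at least $t_j-v_i$.

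\emph{Types $j=i+l$ with $0\leq l<M$.} Let $E'$ be the event that the trigger does not occur and he trades at a price above $v_i$. An equilibrium trade outside $E\cup E'$ must take place in a round without leverage $\alpha$. Hence $\Pr[E]+\Pr[E']\geq x_j-q$. Under the deviation he pays at least
$$\alpha_lv_j\Pr[E]+v_i\Pr[E']\geq\alpha_lv_j(x_j-q).$$

All other types pay a nonnegative amount. The deviation is not profitable, so
$$\sum_{j}f_jt_j\geq\sum_{j<i}f_j(t_j-v_i)+\sum_{l=0}^{M-1}\alpha_lf_{i+l}v_{i+l}(x_{i+l}-q).$$
Rearranging gives the claim.
\end{proof}

On a staircase, these inequalities force the trade probability to approach $q$ or less at a geometric rate.

\begin{lemma}\label{lem:stair}
Suppose that, with probability at least $1-q$, every round on the path has leverage $\alpha$. Put $\varepsilon=\sum_l\alpha_l$. Let $\gamma\in(0,1)$ and $\mu=1+(1-\gamma)\varepsilon$. If $\lambda\leq\gamma\mu$, then every equilibrium of the staircase instance with parameters $(\lambda,L,M,N)$ satisfies
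$$\frac{\GFT}{\FB}\leq\frac{1}{1-\gamma}\Big(q+\frac{1}{\varepsilon n}+\mu^{-L}\Big)+\frac{M}{(1-\lambda)N\lambda^L}.$$
\end{lemma}
\begin{proof}
For $0\leq b\leq L$, let $X_b=x_{bM+1}$ be the trade probability of the first type in block $b$. Put $X_{L+1}=0$ and
$$R_b=\sum_{k=b}^{L}\lambda^{k-b}(X_k-X_{k+1})\geq0.$$
Fix $b<L$ and apply Lemma~\ref{lem:counter} with $i=bM+1$, multiplied by $Z$. By \eqref{eq:ic} we have $Zf_jt_j\leq a_j(x_j-x_{j+1})+\rho$ for every $j$. For $j<i$ we have $Zf_jv_i=a_j\rho^{i-j}\leq\rho$. The sums telescope within each block, so the left side is at most
$$\lambda^bR_b+n\rho\leq\lambda^b(R_b+1/n).$$
The right side is at least $\lambda^b\varepsilon(X_{b+1}-q)$, because $x_j$ is nonincreasing in $j$. With $q'=q+1/(\varepsilon n)$, we obtain
\begin{equation}\label{eq:block}
R_b\geq\varepsilon(X_{b+1}-q').
\end{equation}

Now consider the potential $\Phi_b=X_b-\gamma R_b$. Since $R_b=X_b-X_{b+1}+\lambda R_{b+1}$,
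\begin{align*}
\Phi_b&=(1-\gamma)R_b+X_{b+1}-\lambda R_{b+1}\\
&\geq(\mu-1)(X_{b+1}-q')+X_{b+1}-\gamma\mu R_{b+1}\qquad\text{(by \eqref{eq:block} and $\lambda\leq\gamma\mu$)}\\
&=q'+\mu(\Phi_{b+1}-q').
\end{align*}
Iterating gives $\Phi_0-q'\geq\mu^L(\Phi_L-q')$. We have $\Phi_0\leq1$ and $\Phi_L=(1-\gamma)X_L$, so
$$X_L\leq\frac{q'+\mu^{-L}}{1-\gamma}.$$
Finally,
$$Z\cdot\FB=\sum_ja_j\geq N\lambda^L,\qquad Z\cdot\GFT=\sum_ja_jx_j\leq\frac{M}{1-\lambda}+N\lambda^LX_L,$$
and the lemma follows.
\end{proof}

It remains to show that the seller has some leverage along every path that does not end in a final round of the buyer.

\begin{lemma}\label{lem:contested}
Fix a contested protocol. For $\varepsilon\in(0,1)$, let $q_\varepsilon$ be the probability that the path contains a round without leverage $(\varepsilon)$, where $M=1$. Then $\limsup_{\varepsilon\to0}q_\varepsilon\leq\kappa_B$.
\end{lemma}
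\begin{proof}
Let $h'$ be a round equal to or descending from $h$, in which the seller proposes and $\delta_{h'}<1$. From $h$ she can reject and pass until $h'$, and then offer slightly less than $(1-\delta_{h'})u_0$. A responsive buyer of value $u_0$ accepts. So $h$ has leverage $(\varepsilon)$ whenever
$$\varepsilon<(1-\delta_{h'})\,w(h')/w(h).$$

Consider a path whose last round $h^*$ is not a final round of the buyer. Almost surely $\delta_{h^*}<1$. If the seller proposes in $h^*$, take $h'=h^*$. Otherwise $0<\delta_{h^*}<1$, and a suitable descendant $h'$ exists because the protocol is contested. In both cases, every round on the path has leverage $(\varepsilon)$ once $\varepsilon<(1-\delta_{h'})w(h')$. The claim follows by dominated convergence.
\end{proof}

We can now put the lemmas together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), by Remark~\ref{rem:sym} we may assume $0<\kappa=\kappa_B\leq\kappa_S$. Lemma~\ref{lem:wait} gives
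$$\GFT\geq\kappa\cdot\Big(\BP+\frac{\kappa'}{\kappa}\cdot\SP\Big).$$
Apply \eqref{eq:fei} with $z=\kappa'/\kappa$, and \eqref{eq:bwz} with $\kappa'/\kappa\geq1$.

For the upper bounds, take the staircase with $\lambda=1/L$, $M=1$ and $N=L^{L+1}$, where $L\geq2$. It has equilibria by Proposition~\ref{prop:exist}. Fix $\varepsilon\in(0,1)$ and apply Lemma~\ref{lem:stair} with $\gamma=1/L$. Every equilibrium satisfies
$$\frac{\GFT}{\FB}\leq\frac{L}{L-1}\Big(q_\varepsilon+\frac1{\varepsilon n}+(1+\varepsilon/2)^{-L}+\frac1L\Big).$$
The right side tends to $q_\varepsilon$ as $L\to\infty$. By Lemma~\ref{lem:contested}, for every $\eta>0$ it is at most $\kappa_B+\eta$ if we take $\varepsilon$ small and then $L$ large. The mirror image of the staircase gives the bound $\kappa_S+\eta$, by Remark~\ref{rem:sym}. This proves (ii).

If the cost is deterministic, then $\BP=\FB$, so Lemma~\ref{lem:wait} gives $\GFT\geq\kappa_B\cdot\FB$ in every equilibrium. The staircase has a deterministic cost, and (iii) follows.
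\end{proof}

\begin{remark}
The sequence of staircases in this proof does not depend on the protocol. Along this one sequence, for every contested protocol, the ratio $\GFT/\FB$ converges to $\kappa_B$, uniformly over equilibria and mediators.
\end{remark}

\begin{remark}
The hypothesis that the protocol is contested cannot be dropped from (iii). If the buyer makes all the offers and $\delta_h=\delta\in(0,1)$, then $\kappa_B=0$. Yet when $c$ is deterministic, offering the price $c$ is an efficient equilibrium. The theorem also says nothing about games in which a trader can walk away for good, or can sign a binding mechanism before the price is known.
\end{remark}

\section{Approximation Ratio without Final Offers}\label{sec:rate}
In Section~\ref{sec:main}, the seller's deviation consisted of a single counteroffer. When $\delta$ is close to $1$, one counteroffer forces the buyer to give up only about a $1-\delta$ fraction of his value. In this section she aims successive counteroffers at successive types. Together they secure her full complete-information share, which becomes the exponent in Theorem~\ref{thm:rate}.

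\subsection{Preliminaries}
Let $s$ be as in Theorem~\ref{thm:rate}.

\begin{proposition}\label{prop:share}
Consider alternating offers or the repeated random offerer. For every $\theta<s$ there are $M$ and $\alpha\in(0,1]^M$, with $\theta<\sum_l\alpha_l<1$, such that every round has leverage $\alpha$.
\end{proposition}
\begin{proof}
Let $\xi\in(0,1)$. Number the seller's remaining rounds $0,1,2,\dots$, counting the current round if it is hers. Her plan rejects every offer, and asks $(1-\xi)(1-\delta)u_l$ in her round number $l<M$. These prices decrease with $l$. If the path reaches her round number $l$, a responsive buyer of value $u_l$ has bought by then, and he has paid at least $(1-\xi)(1-\delta)u_l$.

Under alternating offers, that round is reached with probability at least $r_l=\delta^{2l+1}$. Under the repeated random offerer, the probability that the seller gets another round is
$$g=\frac\delta2+\Big(\frac\delta2\Big)^2+\dots=\frac{\delta}{2-\delta},$$
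so that round is reached with probability at least $r_l=g^{l+1}$. In both cases we may take $\alpha_l=(1-\xi)(1-\delta)r_l$, and $\sum_{l\geq0}(1-\delta)r_l=s<1$. Choose $\xi$ small and $M$ large.
\end{proof}

For the lower bound, we need the most that the seller can earn from a buyer who concedes nothing beyond responsiveness. Consider alternating offers and an instance in $\mathcal I_n$ with values $v_1>\dots>v_n$. For $0\leq k<k'\leq n$, put $P(k,k')=v_{k'}(f_{k+1}+\dots+f_{k'})$. Define $V(n)=0$ and
\begin{equation}\label{eq:V}
V(k)=\max_{k'>k}\Big\{(1-\delta)P(k,k')+\delta^2V(k')\Big\}.
\end{equation}

\begin{proposition}\label{prop:V}
Suppose that the buyer always passes, and accepts exactly the prices at most $(1-\delta)v$. Starting from one of her rounds, the largest expected revenue that the seller can collect from the types $j>k$ is $V(k)$. In particular, $V$ is nonincreasing.
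\end{proposition}
\begin{proof}
A round in which none of the remaining types buys only discounts the future revenue. Otherwise, let $k'$ be the index of the lowest value that accepts. The price can be raised to $(1-\delta)v_{k'}$ without changing who buys, and her next round comes with probability $\delta^2$. This gives \eqref{eq:V}. The same offers collect at least as much from a larger set of types, which gives monotonicity.
\end{proof}

\subsection{Proof of Lower Bound}
We prove Theorem~\ref{thm:rate}(ii). The seller will lower her price quickly, while always keeping at least the payoff $V$ that she could get by deviating.

Put $k_0=0$. If $k_{j-1}<n$, let $k_j$ be the largest $k>k_{j-1}$ such that
\begin{equation}\label{eq:step}
(1-\delta^2)P(k_{j-1},k)+\delta^2V(k)\geq V(k_{j-1}).
\end{equation}
Such a $k$ exists, since a maximizer in \eqref{eq:V} qualifies. Let $J$ be the index with $k_J=n$, and put $k_j=n$ for $j>J$. Define prices by
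$$p_j=0\quad(j>J),\qquad p_j=(1-\delta^2)v_{k_j}+\delta^2p_{j+1}\quad(j\leq J).$$

\begin{lemma}\label{lem:path}
There is an equilibrium in which the types $k_{j-1}+1,\dots,k_j$ buy at price $p_j$ in the seller's $j$-th round. It satisfies $\GFT\geq\delta\cdot V(0)$.
\end{lemma}
\begin{proof}
Both traders ignore messages. The seller offers $p_j$ in her $j$-th round, and accepts exactly the offers above $\delta$. The buyer always passes. As long as the seller has kept to her schedule, he accepts $p_j$ if and only if $v\geq v_{k_j}$. From her first departure from the schedule onwards, he accepts exactly the prices at most $(1-\delta)v$. Both strategies are responsive, because a value $v<v_{k_j}$ satisfies $(1-\delta)v<(1-\delta^2)v_{k_j}\leq p_j$.

The buyer gains nothing by making offers, since his value is at most $\delta$. For $j\leq J$,
$$(v-p_j)-\delta^2(v-p_{j+1})=(1-\delta^2)(v-v_{k_j}).$$
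So it is optimal for him to buy at the first $j$ with $v\geq v_{k_j}$. His utility is nonnegative, since he could wait for the price zero.

Let $W_j$ be the revenue from the types $i>k_{j-1}$ along the schedule, evaluated at the seller's $j$-th round. Then $W_{J+1}=0$, and
$$W_j\geq(1-\delta^2)P(k_{j-1},k_j)+\delta^2W_{j+1}\qquad(j\leq J).$$
Backward induction with \eqref{eq:step} gives $W_j\geq V(k_{j-1})$. By Proposition~\ref{prop:V}, a first departure in her $j$-th round earns at most $V(k_{j-1})$, so she has no profitable deviation. Her first round is reached with probability at least $\delta$. Hence $\GFT\geq\delta W_1\geq\delta V(0)$.
\end{proof}

Each step of the schedule removes a fixed fraction of $V$.

\begin{lemma}\label{lem:decay}
Let $\tau=1+\delta-\delta^3$. Then $V(k_{j-1})\geq\tau V(k_j)$ for every $j\geq1$.
\end{lemma}
\begin{proof}
We may assume $k_j<n$. Let $k'$ attain the maximum that defines $V(k_j)$, and put $P=P(k_j,k')$. Since $k'>k_j$, the index $k'$ violates \eqref{eq:step}. Also $P(k_{j-1},k')\geq P$. Therefore
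$$V(k_{j-1})>(1-\delta^2)P+\delta^2V(k')=V(k_j)+\delta(1-\delta)P.$$
By monotonicity, $(1-\delta)P=V(k_j)-\delta^2V(k')\geq(1-\delta^2)V(k_j)$. Substituting this into the last display proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(ii)]
Use the equilibrium of Lemma~\ref{lem:path}, and fix $j\geq0$. The types $i\leq k_j$ trade with probability at least $\delta^{2j}$, so they contribute at most $\delta^{-2j}\cdot\GFT$ to $\FB$. Each type $i>k_j$ satisfies
$$(1-\delta)f_iv_i\leq V(k_j)\leq\tau^{-j}V(0)\leq\tau^{-j}\cdot\GFT/\delta,$$
by \eqref{eq:V} and Lemmas~\ref{lem:decay} and~\ref{lem:path}. Hence
$$\FB\leq\Big(\delta^{-2j}+\frac{n\tau^{-j}}{\delta(1-\delta)}\Big)\cdot\GFT.$$
Take $j=\lceil\ln n/\ln(\tau\delta^{-2})\rceil$. Then $n\tau^{-j}\leq\delta^{-2j}\leq\delta^{-2}n^{s'}$, so $\FB\leq O(n^{s'})\cdot\GFT$.
\end{proof}

\subsection{Proof of Upper Bound}
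\begin{proof}[Proof of Theorem~\ref{thm:rate}(i)]
We may assume $\theta>0$. Take $M$ and $\alpha$ from Proposition~\ref{prop:share}, and put $\varepsilon=\sum_l\alpha_l\in(\theta,1)$. Since $\varepsilon>\theta$, we can choose $\gamma<1$ so close to $1$ that
$$\mu:=1+(1-\gamma)\varepsilon\geq\gamma^{-\theta}.$$
Put $\lambda=\gamma\mu$, and note that $\lambda<\gamma(2-\gamma)<1$. For large $n$, consider the staircase with
$$L=\Big\lceil\frac{\ln n}{\ln(1/\gamma)}\Big\rceil,\qquad N=n-LM\geq\frac n2.$$
Its values are at most $\rho\leq1/n^2\leq\delta$, so it belongs to $\mathcal I_n$. We have $\gamma/n\leq\gamma^L\leq1/n$, and therefore
$$\mu^L\geq\gamma^{-\theta L}\geq n^\theta,\qquad N\lambda^L=N\gamma^L\mu^L\geq\frac\gamma2\,n^\theta.$$
Lemma~\ref{lem:stair}, with $q=0$, shows that every equilibrium satisfies
\[\frac{\GFT}{\FB}\leq\frac{1}{1-\gamma}\Big(\frac1{\varepsilon n}+n^{-\theta}\Big)+\frac{2M}{(1-\lambda)\gamma}\,n^{-\theta}=O(n^{-\theta}).\qedhere\]
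\end{proof}

\begin{remark}
The number of types needed for a given loss grows as $\delta\to1$, so there is no conflict with the Coase conjecture, which concerns a fixed distribution. The values in the staircase also span a very wide range, and this is unavoidable when $c=0$. Suppose that the largest value is $H$ times the smallest. Then the monopoly revenue is at least $\FB/(1+\ln H)$, and in either protocol the seller can secure a fraction of it that depends only on $\delta$.
\end{remark}

\begin{remark}
We leave three questions open. The first is to close the factor $e/2$ in Theorem~\ref{thm:main}. The second is to find the exact exponent for perfect Bayesian equilibria of the alternating-offer game. The third is to determine the worst-case ratio of the best such equilibrium in the other order of limits, where arbitrary $F$ and $G$ are fixed first and then $\delta\to1$.
\end{remark}

\end{document}
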